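# TRANSFORMATIONS OF EQUATIONS THAT RESTORE CONVERGENCE OF THE NEWTON METHOD AT SINGULAR SOLUTIONS OF FINITE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a solution of a square real analytic system have finite multiplicity. We prove that the equations can be composed with a homeomorphism, of class $C^2$ outside a null set, so that the Newton method converges from almost every nearby point. From an asymptotically dense starlike set, the rate is quadratic up to a logarithmic factor. Neither 2-regularity nor a bound on the corank is assumed.

We also treat possibly nonisolated solutions of $C^\infty$ systems whose Jacobian determinant vanishes to finite order. There, a polynomial transformation gives linear convergence from an asymptotically dense starlike set. If the Jacobian at the solution is not the zero matrix, a $C^1$-diffeomorphism gives the almost quadratic rate from a set of density one.

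In contrast, for every $\alpha\in(0,1]$ there is a polynomial system whose only solution repels the Newton method after all transformations of variables and equations by $C^{1,\alpha}$-diffeomorphisms. Our positive results are existence theorems, and the transformations depend on the system.

**Key words:** nonlinear equation; Newton method; perturbed Newton method; transformation of equations; nonlinear preconditioning; singular solution; error bound; superlinear convergence.

**AMS subject classifications.** 65H10, 65J15, 49M15, 32B20.

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be smooth, and let $\bar x$ solve

$$\Phi(x)=0.\tag{1.1}$$

The *perturbed Newton method* moves from $x$ to $x+\xi$, where

$$\Phi(x)+\Phi'(x)\xi=\omega(x).\tag{1.2}$$

The choice $\omega\equiv0$ gives the *Newton method* (NM). If a mapping $\psi$ vanishes at $0$ and nowhere else, one can also apply the NM to the equivalent system

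$$\psi(\Phi(x))=0.\tag{1.3}$$

Following [12], we call this the *Newton method with transformed equations* (NMTE). It is a form of nonlinear preconditioning; see [4, 6] for related techniques.

Izmailov and Solodov [12] interpret the NMTE, and the NM after a substitution $x=\varphi(z)$, as instances of (1.2). They deduce that $C^2$-diffeomorphisms preserve quadratic convergence to nonsingular solutions. At singular solutions where $\Phi$ is 2-regular in a direction from $\ker\Phi'(\bar x)$, such transformations preserve linear convergence with ratio $1/2$ from suitable starlike sets. These results tell us when a transformation does no harm. Here we ask how much it can repair when the NM is slow or fails.

For a scalar root of multiplicity $m$, the answer goes back to Schröder [18]. Taking the $m$th root of the equation multiplies the step by $m$ and restores quadratic convergence.

For systems, Griewank [9] proved linear convergence from large starlike sets at *regular* singularities, and [11] treats perturbed methods under 2-regularity. At irregular singularities, the NM may diverge from arbitrarily close points or behave chaotically [10]. The accelerated methods in [5, 14] also need regularity assumptions. Deflation [15] handles all solutions of finite multiplicity by adding unknowns and differentiated equations, while the endgame in [13] uses a homotopy and concerns corank one. We know of no earlier theorem on what (1.3) can achieve at a general singular solution.

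If $\Phi$ is locally injective, one can take $\psi=\Phi^{-1}-\bar x$. Near a singular solution, however, $\Phi$ is usually many-to-one. For example, let $\Phi(x)=(x_1,\,x_2^3-x_1x_2)$ and let $t>0$ be small. The residual $(t,t^2)$ has one preimage with norm of order $t$ and two with norm of order $\sqrt t$. Since $\psi$ sees only the residual, it has to serve all these points at once.

We call convergence *almost quadratic* if

$$\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^2\log\frac1{\|x^k-\bar x\|}\quad\text{for all }k.\tag{1.4}$$

After the preliminaries in Section 2, we obtain three results.

In Section 3 we show that smooth diffeomorphisms are not enough. For $n\ge2$ and each $\alpha\in(0,1]$, we give a polynomial system for which Newton steps become unbounded near the solution in all $C^{1,\alpha}$ coordinates for the variables and the equations.

In Section 4 we assume only that $\Phi$ is $C^\infty$ and that $\det\Phi'$ has finite order at $\bar x$. From an asymptotically dense starlike set, a polynomial $\psi$ then gives linear convergence, and a homeomorphism that is smooth except at $0$ gives (1.4). If $\Phi'(\bar x)\ne0$, a $C^1$-diffeomorphism with $\psi'(0)=I$ gives (1.4) from a set of density one, although it leaves the Jacobian at the solution unchanged.

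In Section 5, $\Phi$ is analytic with finite fibers. We obtain convergence from almost every point of a full neighborhood, with asymptotic ratio at most $1-1/L$, where $1/L$ is the best Hölder error bound exponent. No method with $\omega(x)=o(\|\Phi(x)\|)$ has a smaller worst-case one-step ratio. We also construct a single $\psi$ that gives both convergence almost everywhere and (1.4) on an asymptotically dense starlike set.

We use the following terminology. Norms are Euclidean, and $c,C$ are positive constants that may change from line to line. The *order* $\operatorname{ord}f$ of a $C^\infty$ function or mapping at $\bar x$ is the lowest degree in its Taylor series there. The homogeneous term of that degree is its *initial form*. Throughout, $d=\operatorname{ord}\Phi$, so $d=1$ means $\Phi'(\bar x)\neq0$.

A set is *starlike* if with each point $x$ it contains the segment $(\bar x,x]$. It is then *asymptotically dense* if the directions of these segments form an open dense subset of the unit sphere. A set has *density one* if it fills a fraction tending to one of the volume of small balls centered at $\bar x$. In all proofs we take $\bar x=0$.

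## 2 Preliminaries

If $\psi'(\Phi(x))$ exists and is nonsingular, the iteration system of the NMTE is equivalent to

$$\Phi'(x)\xi=-V(\Phi(x)),\qquad V(y)=(\psi'(y))^{-1}\psi(y).\tag{2.1}$$

This is (1.2) with $\omega=\Phi-V\circ\Phi$, as observed in [12, (4.2)]. We use this relation in the opposite direction: we design $V$ first and then recover $\psi$.

Let $V$ be a $C^\infty$ vector field on $\mathbb R^n\setminus\{0\}$ with $\langle V(y),y\rangle\ge c\|y\|^2$ and $\|V(y)\|\le C\|y\|$. Its flow $\theta_t$ is complete, and each trajectory crosses each sphere centered at $0$ once, transversally. Hence, for $\rho>0$, the formulas

$$\psi_\rho(\theta_t(u))=e^tu\quad(\|u\|=\rho),\qquad\psi_\rho(0)=0\tag{2.2}$$

define a homeomorphism of $\mathbb R^n$ that is a $C^\infty$-diffeomorphism of $\mathbb R^n\setminus\{0\}$. It is jointly smooth in $(\rho,y)$ for $y\neq0$. Differentiating in $t$ gives $\psi_\rho'V=\psi_\rho$.

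Our basic assumption is

$$\Phi\text{ is }C^\infty\text{ near }\bar x,\qquad\operatorname{ord}\det\Phi'<\infty.\tag{2.3}$$

For $C^\infty$ mappings, it follows from 2-regularity in any one direction. For analytic mappings, it says only that $\det\Phi'\not\equiv0$. Without this property, (2.1) never has a unique solution.

The first part of the next proof is the argument for Ziglin's lemma from the theory of integrable systems [2, 19]. A different way of arranging initial forms, by polynomial matrix multipliers, is used in [3] to isolate clusters of zeros.

**Lemma 2.1** *Under (2.3), there exist an integer $m\ge2$ and a polynomial mapping $P:\mathbb R^n\to\mathbb R^n$ with $P^{-1}(0)=\{0\}$ such that $P\circ\Phi$ has order $m$ and its initial form $H$ satisfies $\det H'\not\equiv0$.*

**Proof.** Consider $F=Q\circ\Phi$, where $Q$ is polynomial, $Q(0)=0$, and $\operatorname{ord}\det F'<\infty$. Initially, $Q$ is the identity. Each $F_j$ has finite order $e_j$, since otherwise $\det F'$ would have infinite order. Let $f_j$ be the initial form of $F_j$, and let $f=(f_1,\dots,f_n)$. The integer

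$$\operatorname{def}F=\operatorname{ord}\det F'-\sum_j(e_j-1)$$

is nonnegative, and it is zero exactly when $\det f'\not\equiv0$.

Suppose it is positive. By the Jacobian criterion, the $f_j$ are algebraically dependent. Give the $j$th variable weight $e_j$, and choose a nonzero weighted homogeneous polynomial $R$ of least weighted degree $w$ with $R(f)=0$. Choose $j$ with $\partial_jR\ne0$. By minimality, $(\partial_jR)(f)\neq0$. Thus

$$\operatorname{ord}(\partial_jR)(F)=w-e_j,\qquad\operatorname{ord}R(F)>w.$$

Replace $F_j$ by $R(F)$. This multiplies $\det F'$ by $(\partial_jR)(F)$, so its order stays finite. The integer $\operatorname{def}F$ changes by $w-\operatorname{ord}R(F)<0$. After finitely many replacements, we therefore have $\det f'\not\equiv0$.

Let $d_i=\operatorname{ord}\Phi_i$, let $m$ be a common multiple of all $2e_j$ and $2d_i$, and set

$$P_j(y)=Q_j(y)^{m/e_j}+\tau\sum_i y_i^{m/d_i}.$$

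All exponents are even, so $P^{-1}(0)=\{0\}$ for $\tau>0$. The mapping $P\circ\Phi$ has no Taylor terms of degree below $m$. Its term $H$ of degree $m$ satisfies $\det H'\not\equiv0$ for $\tau=0$, and hence also for small $\tau>0$. ∎

Fix these $P$, $m$, $H$, and let $\Phi^\circ$ be the initial form of $\Phi$. For $x\ne0$, write

$$r=\|x\|,\qquad v=x/r,\qquad\ell=\log(1/r),\qquad\delta(v)=\|\Phi^\circ(v)\|\,|\det H'(v)|.$$

The function $\delta$ is Lipschitz on the unit sphere. Its zero set is closed, nowhere dense and null, because $\delta^2$ is a nonzero homogeneous polynomial. For a small $\bar r>0$, which we decrease when needed, put

$$S=\{x\mid 0<r\le\bar r,\ \delta(v)\ge\ell^{-1/4}\},\qquad G=\{x\mid0<r\le\bar r,\ \delta(v)\ge\tfrac12\ell^{-1/4}\}.$$

The set $S$ is starlike, asymptotically dense, and of density one. The set $G\cup\{0\}$ is compact.

On $G$ we have $\|\Phi^\circ(v)\|\ge c\ell^{-1/4}$ and $\|H'(v)^{-1}\|\le C\ell^{1/4}$. Taylor's formula and Euler's identity give

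$$(P\circ\Phi)'(x)=r^{m-1}(H'(v)+O(r)),\qquad mP(\Phi(x))-(P\circ\Phi)'(x)x=O(r^{m+1}).$$

Consequently, $P'(\Phi(x))$ and $\Phi'(x)$ are nonsingular for $x\in G$, and there

$$W(x):=m\big((P\circ\Phi)'(x)\big)^{-1}P(\Phi(x))=x+O(r^2\ell^{1/4}),\tag{2.4}$$

$$cr^d\ell^{-1/4}\le\|\Phi(x)\|\le Cr^d.\tag{2.5}$$

The next lemma adapts the cone argument of [9].

**Lemma 2.2** *Let $N(x)=\lambda(x)x+O(r^2\ell^{1/4})$ on $G$, where either*

*(i) $\lambda(x)\to\bar\lambda\in(0,1)$ as $x\to0$, or*

*(ii) $cr\ell^{3/4}\le\lambda(x)\le Cr\ell$.*

*For small $\bar r$ there is $q<1$ such that, for every $x^0\in S$, the sequence $x^{k+1}=N(x^k)$ stays in $G$ and satisfies*

$$r_{k+1}\le qr_k,\qquad\|v_k-v_0\|\le C\ell_0^{-1/2}.\tag{2.6}$$

*In case (i), $r_{k+1}/r_k\to\bar\lambda$. In case (ii), (1.4) holds.*

**Proof.** We have $N(x)=\lambda r\,(v+O(r\ell^{1/4}/\lambda))$. The error term is $O(r^{1/2})$ in case (i) and $O(\ell^{-1/2})$ in case (ii). It also bounds the change of direction in one step, and $\|N(x)\|=\lambda r(1+o(1))>0$.

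As long as the iterates lie in $G$, the stated rates follow, and $\ell_{k+1}\ge\frac32\ell_k$ in case (ii). In both cases the changes of direction are dominated by a geometric series with sum at most $C\ell_0^{-1/2}$. Therefore

$$\delta(v_{k+1})\ge\ell_0^{-1/4}-C\ell_0^{-1/2}\ge\tfrac12\ell_{k+1}^{-1/4}$$

for small $\bar r$. Thus $x^{k+1}\in G$, and induction completes the proof. ∎

## 3 Smooth transformations of variables and equations

Let $n\ge2$ and $\alpha\in(0,1]$, and take an integer $p>1/\alpha$. With $r=\|x\|$, consider the polynomial mapping

$$\Phi(x)=\big(r^{2p},\ r^{2p+2}+x_2^{2p+4},\ x_3^{2p+4},\dots,x_n^{2p+4}\big).\tag{3.1}$$

Its only zero, even in $\mathbb C^n$, is $0$.

Let $\varphi$ and $\psi$ be local $C^1$-diffeomorphisms such that

$$\varphi(\bar z)=0,\qquad\psi(0)=0,\qquad\psi'(y)-\psi'(0)=O(\|y\|^\alpha).\tag{3.2}$$

The field in (2.1) then satisfies $V(y)=y+O(\|y\|^{1+\alpha})$. Since $p\alpha>1$, we get $V(\Phi(x))=\Phi(x)+o(r^{2p+2})$.

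Suppose that $\zeta$ solves the Newton system for $\psi\circ\Phi\circ\varphi$ at a point $z\ne\bar z$ near $\bar z$. Then $x=\varphi(z)$ and $\xi=\varphi'(z)\zeta$ satisfy (2.1). Its first two equations read

$$2p\,r^{2p-2}\langle x,\xi\rangle=-r^{2p}+o(r^{2p+2}),$$

$$(2p+2)r^{2p}\langle x,\xi\rangle+(2p+4)x_2^{2p+3}\xi_2=-r^{2p+2}+o(r^{2p+2}).$$

Eliminating $\langle x,\xi\rangle$ yields

$$(2p+4)x_2^{2p+3}\xi_2=(1/p+o(1))\,r^{2p+2}.$$

Hence $|\xi_2|\ge c/r$. Since $\varphi$ is locally bi-Lipschitz, we have proved the following.

**Proposition 3.1** *Let $\Phi$ be given by (3.1) with $p>1/\alpha$, and let $\varphi,\psi$ be any local $C^1$-diffeomorphisms satisfying (3.2). Then there is $c>0$ such that, at every $z\ne\bar z$ near $\bar z$, each solution $\zeta$ of the Newton system for $\psi\circ\Phi\circ\varphi$ satisfies*

$$\|\zeta\|\ge c/\|z-\bar z\|.$$

*In particular, there is a neighborhood of $\bar z$ in which, at every point other than $\bar z$, the NM is either undefined or leaves that neighborhood in one step.*

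The reason is geometric. For $n=2$, the image of (3.1) is a thin region around the cusp $y_2=y_1^{1+1/p}$, and no diffeomorphism satisfying (3.2) straightens this cusp. Nevertheless, (3.1) satisfies the assumptions of both theorems below. For $n=p=2$, a single replacement in Lemma 2.1 suffices: $Q(y)=(y_1,\,y_2^2-y_1^3)$ gives the independent initial forms $r^4$ and $2r^6x_2^8$.

## 4 Transformations of equations: large convergence domains

**Theorem 4.1** *Let $\bar x$ be a solution of (1.1), not necessarily isolated, and let (2.3) hold. Then there is a starlike, asymptotically dense set $S$ of density one with the following properties.*

*(a) There exist a polynomial mapping $\psi$ with $\psi^{-1}(0)=\{0\}$ and an integer $m\ge2$ such that every $x^0\in S$ uniquely defines a sequence of the NMTE. This sequence converges to $\bar x$ linearly, with asymptotic ratio $1-1/m$.*

*(b) There exists a homeomorphism $\psi$ of $\mathbb R^n$, fixing $0$ and restricting to a $C^\infty$-diffeomorphism of $\mathbb R^n\setminus\{0\}$, such that every $x^0\in S$ uniquely defines a sequence of the NMTE. This sequence converges to $\bar x$ almost quadratically.*

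*(c) There exist a $C^1$-diffeomorphism $\psi$ between neighborhoods of $0$, with $\psi(0)=0$ and $\psi'(0)=I$, and a set $S_1\subset S$ of density one, such that every $x^0\in S_1$ uniquely defines a sequence of the NMTE converging to $\bar x$. The rate is almost quadratic if $\Phi'(\bar x)\ne0$. Otherwise it is linear with asymptotic ratio $1-1/d$.*

Item (c) shows that the $C^2$ assumption in [12, Proposition 4.2] cannot be reduced to $C^1$. Already for $\Phi(x)=(x_1,x_2^2)$, that proposition gives the ratio $1/2$ on a cone of positive density for every $C^2$-diffeomorphism. A suitable $C^1$-diffeomorphism instead gives (1.4) on a set of density one. We do not claim that $S_1$ is starlike.

The mapping (2.2) need not be differentiable at $0$. For item (c), we therefore solve $\psi'V=\psi$ on thin shells and join the solutions in layers that few Newton sequences visit. Prescribing a derivative outside a small set is the idea behind Alberti's theorem [1]. We need the following version.

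**Lemma 4.1** *Let $\gamma>0$, and let $V$ be a $C^\infty$ vector field on $\mathbb R^n\setminus\{0\}$ with*

$$\|V(y)-y\|\le\min\{\|y\|^\gamma,1/2\}\,\|y\|.\tag{4.1}$$

*For every Borel measure $\mu$ on $(0,1)$, there exist an open set $E\subset(0,1)$ with $\mu(E)\le\int\rho^{\gamma/2}\,d\mu(\rho)$, and a $C^1$ mapping $\psi$ on the open unit ball, such that $\psi(0)=0$, $\psi'(0)=I$, and*

$$\psi'(y)V(y)=\psi(y)\quad\text{whenever }\|y\|\in(0,1)\setminus E.$$

**Proof.** Take $\psi_\rho$ from (2.2). At a point with $\|y\|=\rho$, the operator $\psi_\rho'(y)$ fixes the vectors orthogonal to $y$ and sends $V(y)$ to $y$. Hence

$$\|\psi_\rho'(y)-I\|=\frac{\|y-V(y)\|\,\|y\|}{\langle y,V(y)\rangle}\le2\rho^\gamma.$$

By uniform continuity on compact sets, we can choose $1=\rho_0>\rho_1>\dots\to0$ so finely that both $\psi'_{\rho_i}$ and $\psi'_{\rho_{i+1}}$ are within $3\rho_{i+1}^\gamma$ of $I$ on the shell $\rho_{i+1}\le\|y\|\le\rho_i$. Integration along radii shows that both mappings are within $3\rho_{i+1}^\gamma(\rho_i-\rho_{i+1})$ of the identity there.

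Divide $(\rho_{i+1},\rho_i)$ into $M_i=\lceil\rho_{i+1}^{-\gamma/2}\rceil$ open intervals of equal length, and let $J_i$ be one of least $\mu$-measure. Then

$$\mu(J_i)\le\int_{(\rho_{i+1},\rho_i)}\rho^{\gamma/2}\,d\mu(\rho),$$

so $E=\bigcup_iJ_i$ satisfies the required bound.

Choose a smooth function $\chi_i$ that increases from $0$ to $1$ within a compact subinterval of $J_i$, with $|\chi_i'|\le2M_i/(\rho_i-\rho_{i+1})$. On the $i$th shell, set

$$\psi(y)=\chi_i(\|y\|)\psi_{\rho_i}(y)+(1-\chi_i(\|y\|))\psi_{\rho_{i+1}}(y).$$

Near each $y\ne0$ with $\|y\|\notin E$, including the boundaries between shells, $\psi$ coincides with a single $\psi_{\rho_i}$. Thus $\psi$ is smooth off $0$ and solves the required equation. On the $i$th shell,

$$\|\psi'(y)-I\|\le(3+12M_i)\rho_{i+1}^\gamma\le27\|y\|^{\gamma/2}.$$

Also $\psi(y)\to0$ as $y\to0$. Setting $\psi(0)=0$ therefore gives a $C^1$ mapping with $\psi'(0)=I$. ∎

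**Proof of Theorem 4.1.** For item (a), take $\psi=P$. By (2.4), the iteration map on $G$ is

$$x-W(x)/m=(1-1/m)x+O(r^2\ell^{1/4}),$$

and Lemma 2.2(i) applies.

For the other items, define, wherever $P'(y)$ is nonsingular and $0<\|y\|<1$,

$$U(y)=m(P'(y))^{-1}P(y),\qquad\varepsilon(y)=\|y\|^{1/d}\log\frac1{\|y\|},\qquad V_0(y)=\frac{1-\varepsilon(y)}d\,U(y).\tag{4.2}$$

For $x\in G$, (2.4), (2.5) and Euler's identity give

$$U(\Phi(x))=\Phi'(x)W(x)=d\,\Phi(x)+O(r^{d+1}\ell^{1/4}),$$

$$cr\ell^{3/4}\le\varepsilon(\Phi(x))\le Cr\ell.\tag{4.3}$$

Put $\gamma=1/(2d)$. By (2.5), it follows that $V_0(y)-y=o(\|y\|^{1+\gamma})$ as $y\to0$ in $\Phi(G)$. Thus, for small $\bar r$, the set $\Phi(G)$ lies in the open set

$$\mathcal O=\{y\mid0<\|y\|^\gamma<1/2,\ \det P'(y)\ne0,\ \|V_0(y)-y\|<\|y\|^{1+\gamma}\}.$$

The set $\Phi(G)$ is closed in $\mathbb R^n\setminus\{0\}$. Hence there is a smooth function $\chi:\mathbb R^n\setminus\{0\}\to[0,1]$, supported in $\mathcal O$ and equal to $1$ on $\Phi(G)$. The field $V(y)=\chi(y)V_0(y)+(1-\chi(y))y$ satisfies (4.1), and

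$$(\Phi'(x))^{-1}V(\Phi(x))=\frac{1-\varepsilon(\Phi(x))}d\,W(x)\qquad\forall\,x\in G.\tag{4.4}$$

For item (b), apply (2.2) to the field $d\cdot V$. By (2.1) and (4.4), the iteration map on $G$ is

$$x-(1-\varepsilon(\Phi(x)))W(x)=\varepsilon(\Phi(x))x+O(r^2\ell^{1/4}).\tag{4.5}$$

In view of (4.3), Lemma 2.2(ii) gives the assertion.

For item (c), first consider the iteration $N(x)=x-(\Phi'(x))^{-1}V(\Phi(x))$. By (4.4), Lemma 2.2 applies with

$$\lambda(x)=1-\frac{1-\varepsilon(\Phi(x))}{d},$$

in case (ii) if $d=1$ and in case (i) if $d\ge2$. Its sequences $\{x^k\}$ starting in $S$ thus have the claimed rates, and each $x^k$ depends continuously on $x^0$. It remains to realize most of these sequences by a $C^1$-diffeomorphism.

Define a Borel measure on $(0,1)$ by

$$\mu(A)=\int_S\|x^0\|^{-n}\,\#\{k\ge0\mid\|\Phi(x^k)\|\in A\}\,dx^0.$$

By (2.5) and (2.6), $\sum_k\|\Phi(x^k)\|^{\gamma/2}\le C\|x^0\|^{1/4}$. Hence $\int\rho^{\gamma/2}d\mu<\infty$. Take $\psi$ and $E$ from Lemma 4.1. By the Inverse Function Theorem, $\psi$ is a $C^1$-diffeomorphism near $0$.

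Let $S_0$ consist of those $x^0\in S$ for which $\|\Phi(x^k)\|\in E$ for some $k$. Then $\int_{S_0}\|x\|^{-n}dx\le\mu(E)<\infty$. Therefore

$$t^{-n}\operatorname{vol}\{x\in S_0\mid\|x\|\le t\}\le\int_{S_0\cap\{\|x\|\le t\}}\|x\|^{-n}dx\to0\quad\text{as }t\to0.$$

For all small $x^0\in S\setminus S_0$, the identity $\psi'V=\psi$ holds at every $\Phi(x^k)$. So $\{x^k\}$ is exactly the sequence of the NMTE, and these starting points form the required set $S_1$. ∎

Formula (4.5) is a multivariate counterpart of Schröder's iteration. The Newton step for $P\circ\Phi$ is multiplied by $m(1-\varepsilon(\Phi(x)))$, where the small term $\varepsilon$ keeps the iterates away from the bad directions. The polynomial $P$ is determined by finitely many Taylor coefficients of $\Phi$ at $\bar x$.

Items (a) and (b) remain valid, with the same $\psi$ and a smaller $\bar r$, after any $C^2$-diffeomorphism of the variables. Indeed, as in [12, Section 3], the next iterate in the original variables becomes $x+\xi+O(\|\xi\|^2)$. Lemma 2.2 absorbs the extra term, which is $O(r^2)$.

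## 5 Transformations of equations: full neighborhoods

Now let $\Phi$ be real analytic and have finite fibers in a neighborhood of $\bar x$. This holds whenever $\bar x$ has *finite multiplicity*, that is, when it is an isolated zero of the complexification of $\Phi$. By the constant rank theorem, (2.3) holds as well. Define

$$\kappa(x)=\frac{\log\|\Phi(x)\|}{\log\|x-\bar x\|},\qquad L=\limsup_{x\to\bar x}\kappa(x).$$

We have $\liminf_{x\to\bar x}\kappa(x)\ge d$, and $L<\infty$ by the Łojasiewicz inequality. The number $1/L$ is the supremum of the exponents $\beta$ for which $\|x-\bar x\|=O(\|\Phi(x)\|^\beta)$.

We call $\psi$ an *almost smooth homeomorphism* if it is a homeomorphism of an open ball centered at $0$ onto itself, fixes $0$, and is $C^2$ with nonsingular derivative outside a closed null set $D$.

**Theorem 5.1** *Let $\Phi$ be real analytic with finite fibers in a neighborhood of a solution $\bar x$ of (1.1).*

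*(a) There is an almost smooth homeomorphism $\psi$ such that the NMTE step $\xi$ is uniquely defined at all $x$ near $\bar x$ with $\Phi(x)\notin D$. As $x\to\bar x$, it satisfies*

$$\Phi(x)+\Phi'(x)\xi=o(\|\Phi(x)\|),\tag{5.1}$$

$$x+\xi-\bar x=\Big(1-\frac1{\kappa(x)}\Big)(x-\bar x)+o(\|x-\bar x\|).\tag{5.2}$$

*Almost every $x^0$ in a neighborhood of $\bar x$ uniquely defines a sequence of the NMTE. This sequence converges to $\bar x$, and*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\le1-\frac1L.\tag{5.3}$$

*(b) Any steps $\xi(x)$ that are defined on a dense subset of a neighborhood of $\bar x$ and satisfy (5.1) obey*

$$\limsup_{x\to\bar x}\frac{\|x+\xi(x)-\bar x\|}{\|x-\bar x\|}\ge1-\frac1L.$$

*(c) There is an almost smooth homeomorphism for which the NMTE converges to $\bar x$ from almost every nearby point, with $1-d/L$ in place of $1-1/L$ in (5.3). For the same homeomorphism, it converges almost quadratically from every point of a starlike, asymptotically dense set of density one.*

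By (5.2), the transformed method behaves at $x$ like the scalar NM at a root of multiplicity $\kappa(x)$. For $d\ge2$, the steps in item (c) do not satisfy (5.1), so there is no conflict with item (b).

The proof combines curve selection with a partition of unity, as in Milnor's constructions of vector fields [16]. Here the field must suit all inverse branches of $\Phi$ simultaneously, and its flow must remain continuous where branches meet.

Below, *definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. We use the following standard facts [7, 8]:

- Definable functions of one variable are piecewise $C^1$ and have one-sided limits in $[-\infty,\infty]$.
- Definable choice, triangulation, and Tietze extension are available.
- For a nonempty definable set $A$, one has $\dim(\operatorname{cl}A\setminus A)<\dim A$.

We also use the following case of Pawłucki's theorem [17].

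*Let $f$ be a continuous definable mapping on a compact definable set $A\subset\mathbb R^n$, and let finitely many definable subsets of $A$ be given. Then there exist a finite simplicial complex $T$ in $\mathbb R^n$ and a definable homeomorphism $h:|T|\to A$ with the following properties. Both $h$ and $f\circ h$ have definable $C^3$ extensions to a neighborhood of $|T|$. The mapping $h$ is a $C^3$-embedding on each relatively open simplex. Each given subset is a union of images of such simplices.*

**Proof of Theorem 5.1.**

*Step 1: the inverse branches.* Choose a closed ball $K$ centered at $0$, of radius less than $1$, near which $\Phi$ is analytic with finite fibers. We may assume that $0<\|\Phi\|<1$ on $K\setminus\{0\}$. Choose a closed ball $B_0$ centered at $0$ and disjoint from $\Phi(\partial K)$.

The critical values of $\Phi|_K$ form a definable set of dimension less than $n$. Triangulate $B_0$ compatibly with this set. Each resulting open $n$-dimensional cell $\sigma$ is simply connected, and $\Phi:K\cap\Phi^{-1}(\sigma)\to\sigma$ is a proper local diffeomorphism. It is therefore a trivial finite covering, possibly empty.

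Every inverse branch extends continuously to $\operatorname{cl}\sigma$. Indeed, a boundary point has arbitrarily small neighborhoods whose intersections with $\sigma$ are connected. The cluster set of the branch at that point is thus nonempty and connected. It lies in a finite fiber, so it is a single point.

Denote all the extended branches by $s_i:A_i\to K$, where the sets $A_i$ are compact. Extend each $s_i$ continuously and definably to $B_0$. Apply Pawłucki's theorem to the tuple of these extensions, compatibly with $\{0\}$, the cells $\sigma$, and the sets $A_i$. Put $g_i=s_i\circ h$, and let $D$ be the image under $h$ of the simplices of dimension less than $n$. Then $D$ is compact and null, it contains $0$, and $B_0\setminus D$ is covered by the cells $\sigma$.

*Step 2: one direction suits all branches.* For $w\in|T|$, let $\Delta(w)$ be the relatively open simplex containing $w$, and let $I(w)=\{i\mid h(w)\in A_i\}$. For $h(w)\ne0$ and $a\in\mathbb R^n$, define

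$$\operatorname{err}(w,a)=\max\left\{\frac{\|h'(w)a-h(w)\|}{\|h(w)\|},\ \max_{i\in I(w)}\frac{\|g_i'(w)a-g_i(w)/\kappa(g_i(w))\|}{\|g_i(w)\|}\right\}.$$

This is well defined because $\Phi(g_i(w))=h(w)\ne0$ for $i\in I(w)$. The function is definable and convex in $a$. It is upper semicontinuous, since $I(w')\subset I(w)$ for $w'$ near $w$.

We claim that every definable curve $w(t)$ with $\|h(w(t))\|=t$ satisfies

$$\operatorname{err}(w(t),tw'(t))\to0\quad\text{as }t\downarrow0.\tag{5.4}$$

To see this, let $u(t)\neq0$ be any definable curve such that $\log\|u(t)\|/\log t$ has a finite limit $\vartheta$. Each component of $t(u/\|u\|)'$ has a limit. This limit is zero, since $u/\|u\|$ is bounded. The function $t(\log\|u\|)'$ also has a limit, which equals $\vartheta$ by l'Hôpital's rule. Hence

$$tu'(t)=\vartheta u(t)+o(\|u(t)\|).$$

For small $t$, the curve $w(t)$ lies in one open simplex, and $I(w(t))$ is constant. Apply the last formula to $u=h\circ w$, with $\vartheta=1$. Apply it also to each $u=g_i\circ w$, $i\in I(w(t))$. These curves tend to $0$, and for them $\vartheta=\lim1/\kappa(g_i(w(t)))$. This proves (5.4).

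It follows that

$$\inf\{\operatorname{err}(w,a)\mid a\text{ is tangent to }\Delta(w)\}\to0\quad\text{as }h(w)\to0.\tag{5.5}$$

Otherwise, definable choice would give a curve as above along which this infimum stays bounded away from zero, contrary to (5.4).

*Step 3: the vector field.* By (5.5), there are a small $\rho>0$ and a continuous function $\eta:(0,\rho)\to(0,1/2)$, tending to zero at $0$, such that the infimum is less than $\eta(\|h(w)\|)$ on

$$\mathcal U=h^{-1}(\{y\mid0<\|y\|<\rho\}).$$

This set is open in $\mathbb R^n$ by invariance of domain.

At each $w_0\in\mathcal U$, choose a vector tangent to $\Delta(w_0)$ that satisfies this strict bound. The same vector satisfies the bound at nearby points $w$. It is also tangent to $\Delta(w)$, because $\Delta(w_0)$ is a face of $\Delta(w)$. A partition of unity and convexity now give a smooth field $a$ on $\mathcal U$, tangent to every open simplex, with

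$$\operatorname{err}(w,a(w))<\eta(\|h(w)\|).$$

Set $V(h(w))=h'(w)a(w)$. This field is continuous for $0<\|y\|<\rho$, is $C^2$ off $D$, and satisfies $\|V(y)-y\|\le\eta(\|y\|)\|y\|$.

The open set $X=\{x\in K\mid\|\Phi(x)\|<\rho,\ \Phi(x)\notin D\}$ has full measure near $0$, because $\det\Phi'\ne0$ almost everywhere. Each $x\in X$ is a regular point of $\Phi$ and has the form $g_i(w)$, with $\Phi\circ g_i=h$ near $w$. Therefore

$$Y(x):=(\Phi'(x))^{-1}V(\Phi(x))=g_i'(w)a(w)=\frac x{\kappa(x)}+o(\|x\|).\tag{5.6}$$

*Step 4: the homeomorphism and convergence.* Let $p=1$ for item (a) and $p=d$ for item (c). For parameters $(\nu,\beta)\in(0,1/2)\times(1,2)$, put

$$b(y)=1-\nu\|y\|^\beta,\qquad N(x)=x-p\,b(\Phi(x))Y(x).$$

With $\tau=\nu\|\Phi(x)\|^\beta$, we have

$$N'(x)=I-p(1-\tau)Y'(x)+p\tau\beta\,Y(x)\big(\nabla\log\|\Phi(x)\|\big)^{\top}.$$

For fixed $x\in X$, the determinant is a polynomial in $(\tau,\beta)$ that equals $1$ at $(1,0)$. It is therefore nonzero for almost all $(\nu,\beta)$. By Fubini's theorem, we can fix the parameters so that $\det N'\ne0$ almost everywhere on $X$. Preimages of null sets under $N$ are then null.

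The local flow of $p\,b(h(w))a(w)$ preserves every open simplex. Indeed, by tangency and uniqueness of trajectories, the times that a trajectory spends in a given open simplex form an open set. These sets partition an interval, so only one is nonempty.

Transport this flow by $h$. We obtain a continuous local flow $\theta_t$ on the punctured ball, with velocity $p\,bV$, which preserves $D$ and its complement. Along its trajectories,

$$\frac p4\le\frac{d}{dt}\log\|\theta_t(y)\|\le\frac{3p}2.$$

Hence $(t,u)\mapsto\theta_t(u)$, for $t\le0$ and $\|u\|=\rho/2$, is a continuous proper bijection onto $\{0<\|y\|\le\rho/2\}$, and thus a homeomorphism. Define $\psi(\theta_t(u))=e^tu$ and $\psi(0)=0$. Off $D$, the flow is $C^2$ and crosses the sphere transversally. So $\psi$ is an almost smooth homeomorphism, and $(\psi')^{-1}\psi=p\,bV$ off $D$.

By (2.1), the iteration map of the NMTE near $0$ is $N$. By (5.6),

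$$N(x)=(1-p/\kappa(x))x+o(\|x\|).$$

For $p=1$ this is (5.2), and (5.1) follows from $b(y)V(y)=y+o(\|y\|)$.

Since $p\le d\le\liminf\kappa$, we have $\|N(x)\|\le(1-p/L+o(1))\|x\|$. Thus $N$ reduces norms by a fixed factor at all points of $X$ in a small ball. The starting points in this ball whose sequences ever leave $X$ form a countable union of null sets. All other sequences converge with the stated rate. This proves item (a).

*Step 5: item (b).* Suppose that $\|x+\xi(x)\|\le q\|x\|$ at all small points of the dense set, and fix $\eta_0>0$. By density and boundedness of the steps, every small $x\ne0$ admits some $\xi$ with

$$\|x+\xi\|\le q\|x\|,\qquad\|\Phi(x)+\Phi'(x)\xi\|\le\eta_0\|\Phi(x)\|.$$

Choose definably a minimizer $x(r)$ of $\|\Phi\|$ on the sphere of radius $r$. It maximizes $\kappa$ there, so $\kappa(x(r))\to L$. By the Lagrange principle, the gradient of $\log\|\Phi\|$ at $x(r)$ equals $\Lambda(r)x(r)/r^2$ for some scalar $\Lambda(r)$. Differentiation along the curve and l'Hôpital's rule give

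$$\Lambda(r)=r\frac{d}{dr}\log\|\Phi(x(r))\|\to L.$$

At $x=x(r)$ we have

$$\frac{\Lambda(r)\langle x,\xi\rangle}{r^2}=\frac{\langle\Phi(x),\Phi'(x)\xi\rangle}{\|\Phi(x)\|^2}\ge-1-\eta_0.$$

Hence $q\ge\langle x,x+\xi\rangle/r^2\ge1-(1+\eta_0)/\Lambda(r)$. Letting $r\to0$ and then $\eta_0\to0$ proves item (b).

*Step 6: item (c).* We show that the field in Step 3 can be made equal to $V_0$ from (4.2) on a large set. For $x\in G\cap X$ and $w=h^{-1}(\Phi(x))$, put

$$a_0(w)=(h'(w))^{-1}V_0(h(w)),\qquad\mathcal E(x)=\min\{1,\operatorname{err}(w,a_0(w))\}.$$

Set $\mathcal E=1$ at all other small $x\neq0$. This function is definable.

There is an open dense set $\Omega$ of full measure in the unit sphere such that each $v\in\Omega$ has these properties:

- $\delta(v)>0$;
- some truncated cone around $v$ lies in $G\cap X$;
- $\mathcal E(rv')$ has a limit as $(r,v')\to(0,v)$.

Indeed, near $0$ the complement of $X$ and the discontinuity set of $\mathcal E$ have dimension at most $n-1$. Their limiting directions thus form a set of dimension at most $n-2$. In polar coordinates, the part of the closure of the graph of $\mathcal E$ lying over $r=0$ has dimension at most $n-1$. Outside a closed set of directions of dimension at most $n-2$, the cluster set of $\mathcal E$ is therefore both finite and connected, hence a point.

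This limit is zero. To see it, fix $v\in\Omega$. Since $H'(v)$ is nonsingular, the Implicit Function Theorem gives an analytic curve $x(s)=sv+O(s^2)$ with $P(\Phi(x(s)))=s^mH(v)$. For $y(s)=\Phi(x(s))$, differentiation gives $sy'(s)=U(y(s))$. Since $\Phi^\circ(v)\ne0$, the function $t(s)=\|y(s)\|$ satisfies $st'(s)/t(s)\to d$. Thus

$$V_0(y)=(1+o(1))\,t\,\frac{dy}{dt}$$

along this curve. By (5.4) and boundedness of $1/\kappa$ near $0$, we get $\mathcal E(x(s))\to0$.

Exhaust $\Omega$ by compact sets $\Omega_j\subset\operatorname{int}\Omega_{j+1}$. Choose $t_j\downarrow0$ such that $\mathcal E<1/(j+2)$ on the cone $\{rv\mid v\in\Omega_j,\ 0<r\le t_j\}$. Let $G_1$ be the union of these cones. Then $G_1\subset G\cap X$, the set $G_1\cup\{0\}$ is compact, and $\mathcal E(x)\to0$ as $x\to0$ in $G_1$.

The set $Z=h^{-1}(\Phi(G_1))$ is closed in $\mathcal U$ and lies in the union of the open $n$-simplices. Repeat Step 3, choosing $\eta$ also to exceed $\operatorname{err}(w,a_0(w))$ on $Z$. Use the field $a_0$ on a neighborhood of $Z$, and take all other neighborhoods disjoint from $Z$. The resulting field $a$ is $C^2$, which suffices for Step 4, and $V=V_0$ on $\Phi(G_1)$.

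Step 4 with $p=d$ gives the assertion about almost every starting point. On $G_1$, the iteration map is

$$x-b(\Phi(x))(1-\varepsilon(\Phi(x)))W(x).$$

This expression is defined on all of $G$. It satisfies Lemma 2.2(ii), by (2.4), (4.3) and $1-b(\Phi(x))=O(r)$. By (2.6), there are $t_j'\in(0,t_{j+1}]$ such that its sequences starting in $\{rv\mid v\in\Omega_j,\ 0<r\le t_j'\}$ keep their directions in $\Omega_{j+1}$. They therefore remain in $G_1$, are sequences of the NMTE, and satisfy (1.4). The union of these smaller cones is starlike, asymptotically dense, and of density one. ∎

The transformations above are built from information about $\Phi$ near the solution. They show what preconditioning of the form (1.3) can accomplish, but they do not provide a procedure for finding $\psi$ when nothing is known about the singularity. Also, Proposition 3.1 concerns compositions only. We leave open what can be achieved by smooth preconditioners $M(x)\Phi(x)$ with nonsingular $M(\bar x)$.

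## References

[1] G. Alberti. A Lusin type theorem for gradients. J. Funct. Anal. 100 (1991), 110–118.

[2] A. Baider, R.C. Churchill, D.L. Rod, and M.F. Singer. On the infinitesimal geometry of integrable systems. Fields Inst. Commun. 7 (1996), 5–56.

[3] M. Burr, K. Lee, and A. Leykin. Isolating clusters of zeros of analytic systems using arbitrary-degree inflation. arXiv:2302.04776, 2023.

[4] X.-C. Cai and D.E. Keyes. Nonlinearly preconditioned inexact Newton algorithms. SIAM J. Sci. Comput. 24 (2002), 183–200.

[5] M. Dallas and S. Pollock. Newton–Anderson at singular points. arXiv:2207.12334, 2022.

[6] G.G. De Diego, F. Garcia, G. Stadler, and K. Wang. Transform before linearizing: robust Newton methods for singular $p$-Laplace and $p$-Stokes equations. arXiv:2609.12241, 2026.

[7] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge, 1998.

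[8] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.

[9] A. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

[10] A. Griewank and M.R. Osborne. Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. 20 (1983), 747–773.

[11] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

[12] A.F. Izmailov and M.V. Solodov. Transformations of variables and transformations of equations via the perturbed Newton method framework. Preprint, February 2025.

[13] M. Karapetyants, V. Kolmogorov, and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.

[14] C.T. Kelley and R. Suresh. A new acceleration method for Newton's method at singular points. SIAM J. Numer. Anal. 20 (1983), 1001–1009.

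[15] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359 (2006), 111–122.

[16] J. Milnor. Singular Points of Complex Hypersurfaces. Princeton University Press, Princeton, 1968.

[17] W. Pawłucki. Strict $C^p$-triangulations – a new approach to desingularization. J. Eur. Math. Soc. 26 (2024), 3863–3909.

[18] E. Schröder. Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. Math. Ann. 2 (1870), 317–365.

[19] S.L. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics. I. Funct. Anal. Appl. 16 (1982), 181–189.
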